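\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbf E}
\newcommand{\pr}{\mathbf P}
\newcommand{\R}{\mathbf R}
\newcommand{\cH}{\mathcal H}
\newcommand{\bnu}{{\boldsymbol\nu}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\erf}{\operatorname{erf}}
\newcommand{\qed}{\hfill$\square$}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Brownian tents and uniformity tests in growing dimension:\\ the exact range of asymptotic independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Brownian sheet on $[0,1]^p$ is a sum of $2^p$ independent ramps. For fixed $p$, it follows that the $2^p-1$ $p$-values attached to the components of the uniform empirical process converge in law to independent uniform variables. We show that, for a sample of size $n$, the total variation distance between the whole vector of $p$-values and the uniform law is $\erf(15^{p/2}/(8n))+o(1)$, uniformly in $p$. Asymptotic independence in total variation therefore holds if and only if $15^{p/2}/n\to0$. We also obtain a corrected decomposition that remains valid past this threshold, and derive the consequences for the levels of uniformity tests.
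\end{abstract}

\section{Introduction}

A convenient way of testing uniformity on $C=[0,1]^p$ is to split the empirical process into components, one for each nonempty set of coordinates, and to combine their $p$-values as if they were independent. Caba\~na and Caba\~na (\cite{CC}) justify this by decomposing the Brownian sheet into $2^p$ independent ramps, each determined by a Brownian tent. The empirical tents inherit the independence in the sense of convergence in law, with $p$ fixed and $n\to\infty$. Since the number of components is exponential in $p$, one needs to know how large a sample this requires.

The analogous decomposition for rank tests of independence goes back to Deheuvels (\cite{De}) and Genest and R\'emillard (\cite{GR}). In growing dimension, B\"ucher and Pakzad obtain limit laws for sums (\cite{BP1}) and for maxima (\cite{BP2}) of components of bounded order. Gaussian chaos approximations of many degenerate $U$-statistics, with applications to maximum-type tests, are studied by Cai and Hu (\cite{CH}). Total variation approximations for polynomials in independent variables are due to Nourdin and Poly (\cite{NP}) and Bally and Caramellino (\cite{BC}). We know of no earlier result that determines when the components of all orders are jointly close to independent.

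We answer that question in total variation. Theorem \ref{main} gives the limiting distance from independence for every sequence $p=p(n)$. The transition occurs at $p=2\log n/\log15+O(1)$, where there are about $n^{0.512}$ components. Its profile is an error function, as in the transition from Wishart to Gaussian matrices described by R\'acz and Richey (\cite{RR}).

The main step is Theorem \ref{approx} in Section \ref{sec2}. It states that for $n\ge3.8^p$, a range that contains the transition, the squared norms of the empirical tents behave like those of the Brownian tents plus an independent Gaussian vector. Section \ref{sec3} determines when this vector can be detected and applies the result to the tests of \cite{CC}.

\section{Decomposition of the empirical squared norms as a sum of two independent terms}\label{sec2}

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|_{\op}$ for the operator norm, and $\|\cdot\|$ for the $L^2$ norm with respect to Lebesgue measure. The distance $\dtv$ between two laws is the largest difference between the probabilities of a Borel set. The constants implied by $\lesssim$ and $O(\cdot)$ never depend on $n$ or $p$. An event holds {\em with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$.

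\subsection{Empirical tents, Brownian tents and their kernels}

Let $\cH$ be the family of the $N=2^p-1$ nonempty subsets of $\{1,\dots,p\}$, and let $U_1,\dots,U_n$ be i.i.d.\ uniform on $C$. The $H$-tent of the empirical process is
$$T_{n,H}(t)=\frac1{\sqrt n}\sum_{i=1}^n\prod_{j\in H}\big(\mathbf 1_{\{U_{i,j}\le t_j\}}-t_j\big).$$
The Brownian $H$-tent $T_H$ is the centred Gaussian process with covariance $\prod_{j\in H}(s_j\wedge t_j-s_jt_j)$. We normalize the squared norms as
$$Y_{n,H}=90^{\#H/2}\big(\|T_{n,H}\|^2-6^{-\#H}\big),\qquad Y_{\infty,H}=90^{\#H/2}\big(\|T_H\|^2-6^{-\#H}\big).$$
For $\nu\ge1$ put $\lambda_\nu=\sqrt{90}/(\nu\pi)^2$ and $\phi_\nu(u)=\sqrt2\cos(\nu\pi u)$, so that $\sum\lambda_\nu^2=1$ and $\sum\lambda_\nu^4=6/7$. For a multi-index $\bnu=(\nu_j)_{j\in H}$, let $\lambda_\bnu$ and $\phi_\bnu$ be the corresponding products.

We use the following result of \cite[Corollary 1, \S2.3 and \S3.1]{CC}. For fixed $p$, the vector $Y_n=(Y_{n,H})_{H\in\cH}$ converges in law to a vector $Y_\infty$ with {\em independent} components, and $Y_{\infty,H}$ has the law of $\sum_\bnu\lambda_\bnu(Z_\bnu^2-1)$ with $Z_\bnu$ i.i.d.\ standard Gaussian.

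On $[0,1]^2$ introduce the kernels
$$\kappa(u,v)=\sqrt{90}\Big(\frac{u^2+v^2}2-u\vee v+\frac13\Big)=\sum_\nu\lambda_\nu\phi_\nu(u)\phi_\nu(v)$$
and $\rho(u,v)=\sum_\nu\lambda_\nu^2\phi_\nu(u)\phi_\nu(v)$. They satisfy $\kappa^2\le10$, $|\rho|\le2$ and
\begin{equation}\label{diag}
\kappa(u,u)=\sqrt{\tfrac52}+\tfrac1{\sqrt2}\sum_\nu\lambda_\nu\phi_{2\nu}(u),\qquad
\rho(u,u)=1+\tfrac1{\sqrt2}\sum_\nu\lambda_\nu^2\phi_{2\nu}(u).
\end{equation}
For $u,v\in C$ let $\kappa_H(u,v)=\prod_{j\in H}\kappa(u_j,v_j)$, define $\rho_H$ likewise, and set
$$k(u,v)=(\kappa_H(u,v))_{H\in\cH}\in\R^N,\qquad d(u)=k(u,u)-\E k(U_1,U_1).$$
Then $|k|^2\le11^p$. Integration of $T_{n,H}^2$, as in \cite[Theorem 3]{CC}, gives
\begin{equation}\label{Yn}
Y_n=\frac1n\sum_{i\ne l}k(U_i,U_l)+\frac1n\sum_id(U_i).
\end{equation}
By (\ref{diag}), the covariance matrix $\Sigma$ of $d(U_1)$ has entries
\begin{equation}\label{Sigma}
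\Sigma_{H,H'}=3^{\#(H\cap H')}(5/2)^{\#(H\triangle H')/2}-(5/2)^{(\#H+\#H')/2}\ \ge0 .
\end{equation}
The first term is an entry of the tensor power $S^{\otimes p}$, where
$$S=\begin{pmatrix}1&\sqrt{5/2}\\ \sqrt{5/2}&3\end{pmatrix},\qquad |S|^2=15 .$$
In particular $|\Sigma|^2\le15^p$.

\subsection{The decomposition}

Let $Y_n^\circ$ have independent components with the same marginal laws as $Y_n$, and let $\Sigma^\circ$ be the diagonal part of $\Sigma$. Let $\zeta\sim\mathcal N(0,\Sigma)$ and $\zeta^\circ\sim\mathcal N(0,\Sigma^\circ)$ be independent of everything else.

\begin{theorem}\label{approx}
There is an absolute constant $K$ such that, whenever $n\ge3.8^p$,
$$\dtv\big(Y_n,\ Y_\infty+\zeta/\sqrt n\big)\le Kn^{-1/2000},\qquad
\dtv\big(Y_n^\circ,\ Y_\infty+\zeta^\circ/\sqrt n\big)\le Kn^{-1/2000}.$$
\end{theorem}

The Appendix contains the proof. We record for later use that $n\ge3.8^p$ implies
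\begin{equation}\label{expo}
2^p\le n^{0.52},\quad 11^p/n\le3^p\le n^{0.83},\quad 3.53^p\le n^{0.95},\quad 3.79^p\le n^{0.9981}.
\end{equation}

\subsection{Probability laws of the perturbed squared norms}

The characteristic function of $Y_{\infty,H}$ decreases faster than any power, so $Y_{\infty,H}$ has a smooth density $f_H$. Let $s_H=-f_H'/f_H$, with $s_H=0$ where $f_H=0$. The next proof uses the standard representation of a score by Gaussian integration by parts (see, for instance, \cite{NN}).

\begin{lemma}\label{score}
For each $q$, the integrals $\int|s_H|^qf_H$ and $\int|f_H''/f_H|^qf_H$ are bounded uniformly in $H$ and $p$. The Fisher information $\int s_H^2f_H$ is at least $1/2$ and tends to $1/2$ as $\#H\to\infty$.
\end{lemma}

{\bf Proof.} Write $Y=\sum\lambda_\bnu(Z_\bnu^2-1)$ and $Q_r=\sum\lambda_\bnu^rZ_\bnu^2$ for $r\ge2$. Since $\sum\lambda_\bnu^2=1$, these variables have uniformly bounded moments of each order. Grouping the multi-indices by their first entry and using $\prod(1+a_i)\ge1+\sum a_i$, we obtain
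\begin{equation}\label{laplace}
\E e^{-xQ_2/2}=\prod_\bnu(1+x\lambda_\bnu^2)^{-1/2}\le\prod_{\nu\ge1}(1+x\lambda_\nu^2)^{-1/2}=O(x^{-A})
\end{equation}
for every $A$. Hence $1/Q_2$ also has uniformly bounded moments.

The operator $\mathcal D=\sum\lambda_\bnu Z_\bnu\,\partial/\partial Z_\bnu$ satisfies $\mathcal DY=2Q_2$, $\mathcal DQ_r=2Q_{r+1}$ and $\E\mathcal D\Psi=\E Y\Psi$. For a test function $\varphi$ and a polynomial $\Psi$ in $Y$, the $Q_r$ and $1/Q_2$, it follows that
$$\E\varphi'(Y)\Psi=\E\varphi(Y)\,\mathcal S\Psi,\qquad \mathcal S\Psi=\frac{Y\Psi}{2Q_2}-\mathcal D\frac{\Psi}{2Q_2}.$$
Thus $s_H(Y)=\E(\mathcal S1\mid Y)$ and $(f_H''/f_H)(Y)=\E(\mathcal S^21\mid Y)$, which gives the moment bounds.

The lower bound follows from $\E Ys_H(Y)=1$ and $\E Y^2=2$. Finally, $\mathcal S1=Y/(2Q_2)+Q_3/Q_2^2$, where $Q_2$ has mean $1$ and variance $2(6/7)^{\#H}$, and $\E Q_3\le\lambda_1^{\#H}\to0$. So $\mathcal S1-Y/2\to0$ in mean square.\qed

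\medskip

Let $t_H$ be $s_H\mathbf 1_{\{|s_H|\le n^{1/100}\}}$ minus its mean under $f_H$. By Lemma \ref{score}, $\int(t_H-s_H)^2f_H=O(n^{-A})$ for every $A$.

Suppose $n\ge3.8^p$. Each component of $\zeta/\sqrt n$ has variance at most $3^p/n\le n^{-0.17}$, so w.o.p.\ all of them are at most $n^{-1/20}$ in absolute value. Let $X$ have the law of $\zeta/\sqrt n$ conditioned on this event. Denote by $\mu$ the law of $Y_\infty$, and by $\mu^*$ the probability whose density with respect to $\mu$ is
\begin{equation}\label{LR}
\Lambda(y)=\E\prod_{H\in\cH}\big(1+X_Ht_H(y_H)\big).
\end{equation}
The factors are $1+O(n^{-1/25})$, hence positive for large $n$.

\begin{lemma}\label{tilt}
If $n\to\infty$ and $n\ge3.8^p$, then $\dtv(Y_n,\mu^*)\to0$. The same holds for $Y_n^\circ$ when $\mu^*$ is built from $\zeta^\circ$.
\end{lemma}

{\bf Proof.} Omit the index $H$. By Lemma \ref{score}, the second derivative of $\sqrt{f+\varepsilon}$ is bounded in $L^2(\R)$, uniformly in $H$ and $\varepsilon>0$. Taylor's formula and Fatou's lemma give $\|\sqrt{f(\cdot-x)}-(1+xs/2)\sqrt f\|\lesssim x^2$. Consequently, for $|x|\le n^{-1/20}$,
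$$\big\|\sqrt{f(\cdot-x)}-\sqrt{(1+xt)f}\big\|^2\lesssim x^4+n^{-2}.$$
The squared Hellinger distance is subadditive over products, and $\sum_H(\E X_H^4+n^{-2})\lesssim10^p/n^2\to0$. Conditioning on $X$, we get $\dtv(Y_\infty+X,\mu^*)\to0$. Theorem \ref{approx} completes the proof.\qed

\section{Uniformity tests in growing dimension}\label{sec3}

\subsection{The critical dimension}

Let $P_H$ and $P_{n,H}$ be the distribution functions of $\|T_H\|^2$ and $\|T_{n,H}\|^2$. The tests of \cite{CC} use the asymptotic and the exact $p$-values
$$\mathbf p_n=\big(1-P_H(\|T_{n,H}\|^2)\big)_{H\in\cH},\qquad
\tilde{\mathbf p}_n=\big(1-P_{n,H}(\|T_{n,H}\|^2)\big)_{H\in\cH}.$$

\begin{theorem}\label{main} {\sc Distance from independence, in every dimension.}

For a uniform sample,
$$\lim_{n\to\infty}\ \sup_{p\ge1}\ \left|\dtv\big(\mathbf p_n,\ \mathrm{Uniform}[0,1]^{2^p-1}\big)-\erf\Big(\frac{15^{p/2}}{8n}\Big)\right|=0 ,$$
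where $\erf(x)=\frac2{\sqrt\pi}\int_0^xe^{-y^2}dy$. The same holds for $\tilde{\mathbf p}_n$.
\end{theorem}

{\bf Proof.} The function $P_H$ is continuous and strictly increasing on $[0,\infty)$. The function $P_{n,H}$ is continuous, because $\|T_{n,H}\|^2$ is a nonconstant polynomial once the order of the sample in each coordinate is fixed. The two distances in the statement are therefore $\dtv(Y_n,\mu)$ and $\dtv(Y_n,Y_n^\circ)$. It suffices to treat sequences with $n\to\infty$ and $15^{p/2}/n\to\tau\in[0,\infty]$.

Suppose first that $\tau<\infty$. Since $\sqrt{15}>3.8$, eventually $n\ge3.8^p$, and Lemma \ref{tilt} applies.

{\em The second moment.} Let $I$ be the diagonal matrix with entries $I_H=\int t_H^2f_H$, let $M=I^{1/2}\Sigma I^{1/2}/n$, and let primes denote independent copies. If $\|M\|_{\op}<1$, then
\begin{align}
\int\Lambda^2d\mu=\E\prod_H(1+I_HX_HX_H')&\le(1+o(1))\,\E e^{\langle\zeta,I\zeta'\rangle/n}\nonumber\\
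&=(1+o(1))\det(\mathrm{Id}-M^2)^{-1/2}.\label{second}
\end{align}
The same bound holds with $\Sigma^\circ$. As $|\Sigma^\circ|^2\le10^p=o(n^2)$, it gives $\dtv(Y_n^\circ,\mu)\to0$. So only $\dtv(\mu^*,\mu)$ remains to be computed. If $\tau=0$, it tends to zero by (\ref{second}).

Let $\tau>0$, so that $p\to\infty$. By (\ref{Sigma}), the matrix $\Sigma$, bordered by a zero row and column for $H=\emptyset$, equals $S^{\otimes p}$ minus a positive semidefinite matrix of rank one and norm $(7/2)^p$. Hence
$$|\Sigma|\sim15^{p/2},\qquad\|\Sigma\|_{\op}\le\|S\|_{\op}^p=o(15^{p/2}),$$
the last relation because $S$ has rank two. The diagonal contributes at most $10^p$ to $|\Sigma|^2$. For fixed $h$, the rows with $\#H\le h$ contribute $O(p^h(7/2)^p)$. Lemma \ref{score} then gives $|M|^2\to\tau^2/4$ and $\|M\|_{\op}\to0$, whence
\begin{equation}\label{ev}
\limsup\int\Lambda^2d\mu\le e^v,\qquad v=\tau^2/8 .
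\end{equation}

{\em A quadratic statistic.} Let $\Gamma=(\Sigma-\Sigma^\circ)/n$, $t=(t_H(y_H))_H$ and $W=\frac12\langle t,\Gamma t\rangle$. We use de Jong's central limit theorem (\cite[Theorem 5.2]{dJ}) in the following form. Suppose that $\xi$ has independent centred components, with variances bounded below and fourth moments bounded above. Suppose that $\Gamma$ is symmetric with zero diagonal and that $\|\Gamma\|_{\op}/|\Gamma|\to0$. Then $\langle\xi,\Gamma\xi\rangle$, divided by its standard deviation, is asymptotically standard Gaussian. Under $\mu$ this gives $W\to\mathcal N(0,v)$.

Under $\mu^*$, conditionally on the mixing variable $X$ in (\ref{LR}), the $t_H$ are independent. They have means $I_HX_H$, variances $I_H+o(1)$ uniformly, and bounded fourth moments. With $\xi=t-IX$,
$$W=\tfrac12\langle\xi,\Gamma\xi\rangle+\langle\xi,\Gamma IX\rangle+\tfrac12\langle IX,\Gamma IX\rangle .$$
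The first term tends in law to $\mathcal N(0,v)$, by the same theorem. The second has mean square $\lesssim|\Gamma|^2\|\Sigma/n\|_{\op}\to0$. In the third we may replace $X$ by $\zeta/\sqrt n$. It then has mean $\frac12\sum I_HI_{H'}\Gamma_{H,H'}^2\to v$ and variance $\lesssim|\Gamma|^2\|\Sigma/n\|_{\op}^2\to0$. Thus $W\to\mathcal N(v,v)$ under $\mu^*$.

{\em The limit of $\Lambda$.} We conclude as in the small subgraph conditioning method (\cite{Ja}). Let $(\Lambda_0,W_0)$ be a subsequential limit in law of $(\Lambda,W)$ under $\mu$. By (\ref{ev}), $\Lambda$ is uniformly integrable, so the two limit laws of $W$ imply $\E(\Lambda_0\mid W_0)=e^{W_0-v/2}$. This conditional expectation has second moment $e^v\ge\E\Lambda_0^2$. Therefore $\Lambda_0=e^{W_0-v/2}$ and, with $\Phi$ the standard Gaussian distribution function,
$$\dtv(\mu^*,\mu)=\tfrac12\int|\Lambda-1|\,d\mu\ \longrightarrow\ 2\Phi(\sqrt v/2)-1=\erf(\tau/8).$$

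Finally let $\tau=\infty$. Given $\tau_0>0$, choose $p'\le p$ with $\tau_0\le15^{p'/2}/n<4\tau_0$. The components with $H\subset\{1,\dots,p'\}$ form the vector of $p$-values in dimension $p'$. Both distances thus have lower limit at least $\erf(\tau_0/8)$, and $\tau_0$ is arbitrary.\qed

\begin{remark}
The distance tends to $0$ if and only if $15^{p/2}/n\to0$, and to $1$ if and only if $15^{p/2}/n\to\infty$. The components of $\tilde{\mathbf p}_n$ are exactly uniform, so the transition is caused by dependence alone.
\end{remark}

\subsection{Significance levels}

A test calibrated under independence at level $\alpha\in(0,1)$ rejects when the vector of $p$-values falls in a region $\mathcal R\subset[0,1]^N$ of volume $\alpha$.

\begin{corollary}\label{cor1}
Let $n\to\infty$ and $15^{p/2}/n\to\tau\in[0,\infty]$. If $\tau=0$, the true levels of all such tests tend to $\alpha$, uniformly in $\mathcal R$. In general,
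$$\sup_{\mathcal R}\pr\{\mathbf p_n\in\mathcal R\}\ \longrightarrow\ \Phi\big(\Phi^{-1}(\alpha)+\tau/\sqrt8\big),$$
and likewise for $\tilde{\mathbf p}_n$.
\end{corollary}

{\bf Proof.} The first statement follows from Theorem \ref{main}. For $\tau<\infty$, the Neyman--Pearson lemma shows that the supremum is, up to $o(1)$, the integral over $[1-\alpha,1]$ of the quantile function of $\Lambda$ under $\mu$. By uniform integrability it converges to the same integral for $e^{W_0-v/2}$, which is $\Phi(\Phi^{-1}(\alpha)+\sqrt v)$. For $\tau=\infty$, pass to the dimension $p'$ as before.\qed

\medskip

The m-as-test of \cite{CC} rejects when $\min_Hp_{n,H}<c:=1-(1-\alpha)^{1/N}$. The s-as-test rejects when $\sum_HQ(1-p_{n,H})$ exceeds the $1-\alpha$ quantile of $\chi^2_N$, where $Q$ is the quantile function of $\chi_1^2$. These two tests remain valid somewhat beyond the transition.

\begin{corollary}\label{cor2}
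If $n\to\infty$ and $n\ge3.8^p$, the levels of the m-as-test and of the s-as-test tend to $\alpha$.
\end{corollary}

{\bf Proof.} We may assume $p\to\infty$ and, by Lemma \ref{tilt}, work under $\mu^*$. Given $X$, the $p$-values are independent with densities $1+O(n^{-1/25})$. Since $Nc$ is bounded, this settles the m-as-test.

Given $X$, the terms $Q(1-p_{n,H})$ have variances $2+o(1)$, bounded third moments, and means $1+c_HX_H$ with bounded constants $c_H$. Moreover
$$\E\Big(\sum_Hc_HX_H\Big)^2\lesssim\frac1n\sum_{H,H'}\Sigma_{H,H'}\le\frac{(4+\sqrt{10})^p}n=o(N).$$
By Lyapunov's theorem the sum, centred at $N$ and divided by $\sqrt{2N}$, is asymptotically standard Gaussian. The same is true of $\chi_N^2$.\qed

\section{Final comments}

The independence of the Brownian tents passes in total variation to the squared norms of the empirical tents exactly when $n$ is large compared with $15^{p/2}$. The obstruction is the second sum in (\ref{Yn}). It is negligible in each component, but it correlates the components of overlapping sets.

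The threshold and the profile in Theorem \ref{main} are exact. The constants $3.8$ and $1/2000$ in Theorem \ref{approx} are not claimed to be optimal, and the largest dimension allowed by each test of Corollary \ref{cor2} is not determined. The results are asymptotic: since $\|S\|_{\op}/|S|\approx0.9994$, the profile should not be used as a numerical approximation for moderate $p$. The Monte Carlo error made in estimating $\tilde{\mathbf p}_n$ is not treated here.

\section{Appendix}

\subsection*{Setting for the proof of Theorem \ref{approx}}

We pass from $n$ to $2n$ points by splitting one point at a time. This is Lindeberg's method with variable weights, in the spirit of G\"otze (\cite{Go}). Combining such replacements with integration by parts is the strategy of \cite{NP,BC}. Here the number of statistics is a power of $n$ and the kernel is only Lipschitz. Lemma \ref{ibp} handles both difficulties by iterating an approximate integration by parts on fresh blocks of the sample, so that no error term is ever differentiated.

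We prove both parts of the Theorem together. In the {\em disjoint model}, the sets $H$ are replaced by pairwise disjoint sets of the same cardinalities, in a cube of dimension $p2^{p-1}\le n$. Then (\ref{Yn}) has the law of $Y_n^\circ$, and $d(U_1)$ has covariance $\Sigma^\circ$. In both models, $\kappa_H(\cdot,v)$ integrates to zero in each coordinate of $H$, and these functions are orthogonal for different $H$. Only Lemma \ref{third} needs separate arguments for the two models.

From now on $n\ge3.8^p$ and $n$ is large. Weights $w_1,\dots,w_{n'}$ are {\em admissible} if
$$n-1\le n'\le2n,\quad 0\le w_i\le n^{-1/2},\quad \sum w_i^2\le1,\quad w_i\ge(2n)^{-1/2}\ \mbox{ for }i<n .$$
For such weights, independent uniform points $U_i$ and a set $L$ of indices, put
$$Y=\sum_{i\ne l}w_iw_l\,k(U_i,U_l)+\sum_iw_i^2d(U_i),\qquad g^L(u)=\sum_{l\in L}w_l\,k(u,U_l).$$
All estimates are uniform in $p$, the weights and $L$.

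We use the Bernstein and Rosenthal inequalities for independent centred vectors $\xi_l$ in a Hilbert space (\cite{Pi}). Let $\sum\E|\xi_l|^2\le\sigma^2$. Then
\begin{align}
\pr\Big\{\Big|\sum\xi_l\Big|>x(\sigma+b)\Big\}&\le2e^{-x/4}\qquad\mbox{if }|\xi_l|\le b\mbox{ and }x\ge1,\label{bern}\\
\E\Big|\sum\xi_l\Big|^3&\lesssim\sigma^3+\sum\E|\xi_l|^3.\label{ros}
\end{align}
We also use the elementary decoupling identity
\begin{equation}\label{dec}
\sum_{i\ne l\in B}a_{il}=4\cdot2^{-\#B}\sum_{L\subset B}\ \sum_{i\in B\setminus L,\ l\in L}a_{il}.
\end{equation}

\subsection*{Moment estimates}

\begin{lemma}\label{const}
For $u,v$ independent and uniform on $[0,1]$,
$$\E\rho(u,u)=1,\qquad\E\rho(u,u)^2=\tfrac{10}7,\qquad\E\kappa(u,u)\rho(u,v)\kappa(v,v)=\tfrac3{112},$$
$$\E\kappa(u,v)^2=1,\qquad\E\kappa(u,v)^4=\tfrac{18}7,\qquad\E|1+\rho(u,v)|^3<3.79 .$$
\end{lemma}

{\bf Proof.} The first four values follow from the eigenfunction expansions and (\ref{diag}). The third one is $\frac12\sum\lambda_\nu^2\lambda_{2\nu}^2=\frac1{32}\cdot\frac67$.

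For $u<v$ we have $\kappa=\frac{\sqrt{90}}2(q-\frac13)$ with $q=u^2+(1-v)^2$. On this triangle the mean of $u^a(1-v)^b$ is $2\,a!\,b!/(a+b+2)!$. The first four moments of $q$ are thus $\frac13,\frac7{45},\frac3{35},\frac{83}{1575}$, and $\E(q-\frac13)^4=\frac8{1575}$. This gives the fifth value.

For the last bound, write $\rho(u,v)=r(|u-v|)+r(u+v)$, where
$$r(x)=\sum\lambda_\nu^2\cos(\nu\pi x)=1-\tfrac{15}8x^2(2-x)^2\qquad(0\le x\le2).$$
Hence $-\frac74\le\rho\le2$. The ratio $(y-1)^3/(y^2(2+y))$ increases on $[1,\frac74]$ up to $\frac9{245}$, so
$$|1+\rho|^3\le(1+\rho)^3+\tfrac{18}{245}\rho^2(2-\rho).$$
Now $\E\rho=0$, $\E\rho^2=\frac67$ and $\E\rho^3=\frac32\sum_{a,b}\lambda_a^2\lambda_b^2\lambda_{a+b}^2\le\frac32\lambda_2^2\le\frac3{32}$. The expectation is therefore at most $\frac{25}7+\frac{216}{1715}+\frac{227}{245}\cdot\frac3{32}<3.79$.\qed

\begin{lemma}\label{good}
Fix $0<\eta\le1/20$. For each $L$, the following hold w.o.p.:
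\begin{itemize}
\item[(i)] $|g^L|$ and $|\nabla g^L|$ are at most $n^\eta3^{p/2}$ almost everywhere;
\item[(ii)] $\max_H\|g^L_H\|\le n^\eta\sqrt{(\#L+2^p)/n}$;
\item[(iii)] $|\int g^L\otimes d|\le n^\eta3.53^{p/2}$;
\item[(iv)] $\min_H\|g_H^L\|\ge n^{-\eta}$, provided that $\sum_{l\in L}w_l^2\ge1/4$.
\end{itemize}
In addition, $\E|\int g^L\otimes d|^2\le3.53^p$.
\end{lemma}

{\bf Proof.} (i) For fixed $u$, inequality (\ref{bern}) applies to $g_H^L(u)$ and to $\partial_jg_H^L(u)$, $j\in H$, with $\sigma^2=90\cdot2^{\#H}$ and $b^2=9\cdot10^{\#H}/n$. Take $x=n^{\eta/2}$ and use a union bound over a grid of mesh $n^{-10}$ in $[0,1]^H$, which has $e^{O(\log^2n)}$ points.

These functions are $O(n^2)$-Lipschitz, except that $\partial_jg_H^L$ jumps by at most $b$ across each hyperplane $u_j=U_{l,j}$. W.o.p.\ no grid interval contains more than $x$ of the $U_{l,j}$. So the bound $O(x(\sigma+b))$ extends from the grid to the cube. Summing squares over $H$ and $j$ gives $O(n^\eta p(3^p+11^p/n))$, and (\ref{expo}) applies.

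(ii) Apply (\ref{bern}), noting that $\|\kappa_H(\cdot,U_l)\|^2=\rho_H(U_l,U_l)$ has mean $1$ and is at most $2^p$.

(iii) We have
$$\E\Big(\int\kappa_H(u,U_l)\,d_{H'}(u)\,du\Big)^2=\iint\kappa_{H'}(u,u)\rho_H(u,v)\kappa_{H'}(v,v)\,du\,dv .$$
This equals $(3/112)^{\#H}(5/2)^{\#H'-\#H}$ if $H\subset H'$, and zero otherwise. The sum over $H,H'$ is at most $(1+\frac52+\frac3{112})^p\le3.53^p$, which proves the last statement of the Lemma. By Bessel's inequality, $|\int k(u,v)\otimes d(u)\,du|^2\le2^p\int|d|^2\le8^p$. So (\ref{bern}) applies with $b^2=8^p/n\le3^p$.

(iv) Let $G=\sum_\bnu\lambda_\bnu Z_\bnu\phi_\bnu$ be independent of the sample. Given the sample, $\sum_{l\in L}w_lG(U_l)$ is Gaussian with variance $\|g_H^L\|^2$. Therefore
$$\E\exp\big(-\tfrac12n^{2\eta}\|g_H^L\|^2\big)=\E\prod_{l\in L}\int e^{\mathrm i\,n^\eta w_lG(u)}du .$$
By Minkowski's inequality, each $L^q(\pr)$ norm of $\int|G|^3$ is $\lesssim\int\rho_H(u,u)^{3/2}du\le2^{p/2}$. So $\int|G|^3\le n^{0.3}$ w.o.p. On this event, Taylor's formula and $\int G=0$ bound the modulus of the product by
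$$\exp\Big(-\tfrac18n^{2\eta}\|G\|^2+n^{3\eta-1/2}\int|G|^3\Big)\le\exp\big(1-\tfrac18n^{2\eta}\|G\|^2\big).$$
As $\|G\|^2=Q_2$, the expectation is $O(n^{-A})$ for every $A$, by (\ref{laplace}). Markov's inequality and a union bound over $H$ finish the proof.\qed

\begin{lemma}\label{third}
Let $V,V'$ be uniform points, independent of each other and of the sample. Then $\E|\langle g^L(V),g^L(V')\rangle|^3\lesssim3.79^p$.
\end{lemma}

{\bf Proof.} The inner product is $\sum_{i,l\in L}w_iw_l\psi_{il}$, where $\psi_{il}=\langle k(V,U_i),k(V',U_l)\rangle$. Condition on $V,V'$ and put
$$m_1=\E(\psi_{11}\mid V,V')=\sum_H\rho_H(V,V'),$$
$$m_2=\E(\psi_{12}^2\mid V,V')=\sum_H\rho_H(V,V)\rho_H(V',V').$$
Apply (\ref{ros}) to the centred diagonal terms. For the other terms, apply (\ref{dec}), and then (\ref{ros}) in each of the two groups of points. The conditional standard deviation from the first application is the norm of a sum of independent vectors in $L^2$, to which the second one applies. Since $\sum w_i^3\le n^{-1/2}$ and $\sum w_i^4\le n^{-1}$, the required moment is
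$$\lesssim\ \E|m_1|^3+n^{-3/2}\E|\psi_{11}|^3+\E m_2^{3/2}+n^{-1/2}\E|\psi_{12}|^3 .$$
In the original model, each sum over $H$ is a product over the coordinates, minus one. Lemma \ref{const} gives the following bounds.
\begin{itemize}
\item $\E|m_1|^3\lesssim3.79^p$.
\item $|\psi_{11}|\le11^p$ and $\E\psi_{11}^2=\sum_H(10/7)^{\#H}\le(17/7)^p$. So the second term is at most $3.61^p$.
\item $\E m_2^2\le(3+100/49)^p$. So the third term is at most $3.37^p$.
\item $\E\psi_{12}^2=N$ and $\E\psi_{12}^4\lesssim\big(7+4\cdot\frac{18}7+(\frac{18}7)^2\big)^p\le24^p$. So the fourth term is $\lesssim(48^p/n)^{1/2}\le3.56^p$.
\end{itemize}
In the disjoint model the sums over $H$ have independent terms. The bounds on $\psi_{11}$ and $\E\psi_{12}^2$ are unchanged, while
$$\E m_1^4\le3N^2+(\tfrac{31}7)^p,\qquad\E m_2^2\le N^2+(\tfrac{149}{49})^p,\qquad\E\psi_{12}^4\le3N^2+(\tfrac{373}{49})^p.$$
These give the same conclusion.\qed

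\subsection*{Integration by parts}

Let $\mathcal F$ be generated by the $U_i$ with $i\ge n$ and by any auxiliary variables independent of the sample. A random tensor has {\em degree $r$} if it is a finite sum of square integrable terms, each depending only on $\mathcal F$ and on at most $r$ of the points $U_1,\dots,U_{n-1}$. Write $\|\Theta\|_{\pr}=(\E|\Theta|^2)^{1/2}$.

\begin{lemma}\label{ibp}
Fix $r\ge1$, $A>0$ and $\varepsilon>0$. Let $F$ be smooth on $\R^N$, with $|F|\le1$ and $|\nabla^qF|\le n^A$ for $q\le r$. Let $z\in\R^N$ be $\mathcal F$-measurable, and let $\Theta\in(\R^N)^{\otimes r}$ have degree $r$. Then
$$|\E\langle\Theta,\nabla^rF(Y+z)\rangle|\lesssim n^\varepsilon\|\Theta\|_{\pr}.$$
\end{lemma}

{\bf Proof.} Put
$$\delta=\min\{\tfrac\varepsilon r,\tfrac1{100}\},\quad\eta=\tfrac\delta{20},\quad m=\lfloor n^{1-\delta}\rfloor,\quad\ell=\lceil3A/\delta\rceil,\quad R=3r+2\ell .$$
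Choose $R$ disjoint {\em blocks} of $m$ indices in $\{1,\dots,n-1\}$. The remaining indices form the {\em core} $L_0$, which satisfies $\sum_{l\in L_0}w_l^2\ge1/4$. Let $\mathcal G$ be generated by $\mathcal F$ and the core. Write $g=g^{L_0}$ and $\Omega_0=\{\min_H\|g_H\|\ge n^{-\eta}\}\in\mathcal G$. By Lemma \ref{good}(iv) and the Cauchy--Schwarz inequality, we may assume that $\Theta$ vanishes outside $\Omega_0$. All tensors constructed below are set to zero there as well.

{\em One step.} Let $\theta=(\theta_H)_H$ be a random tensor of order $q\ge1$, so that each $\theta_H$ has order $q-1$. Suppose that $\theta$ does not depend on the points of a block $B$. Define
$$h_j=\sum_{H:\ \min H=j}\frac{g_H\,\theta_H}{\|g_H\|^2},\qquad h=\sum_jh_j,\qquad v_j(u)=-\int_0^{u_j}h_j ,$$
where the integral is taken in the $j$-th coordinate. Then $v_j$ vanishes for $u_j\in\{0,1\}$. Writing $v\cdot\nabla f=\sum_j\partial_jf\otimes v_j$, we get for Lipschitz $f$
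\begin{equation}\label{green}
\int v\cdot\nabla f=\int f\otimes h .
\end{equation}
The orthogonality of the $g_H$ gives $\|v\|\le\|h\|\le n^\eta|\theta|$. Set
$$D=\frac1{2m}\sum_{i\in B}\frac{v(U_i)\cdot\nabla_{U_i}}{w_i},\qquad\omega=\frac1{2m}\sum_{i\in B}\frac{h(U_i)}{w_i}.$$
Apply (\ref{green}) to $\nabla^{q-1}F(Y+z)$ as a function of each $U_i$, $i\in B$. With all derivatives of $F$ evaluated at $Y+z$, this yields
\begin{equation}\label{step}
\E\langle\theta,\nabla^qF\rangle=\E\langle\omega,\nabla^{q-1}F\rangle+\E\langle\theta-DY,\nabla^qF\rangle .
\end{equation}
The terms of $\omega$ are conditionally independent and centred, so
\begin{equation}\label{omega}
\E|\omega|\le\sqrt{n/m}\ n^\eta\,\E|\theta|\le n^\delta\,\E|\theta| .
\end{equation}

{\em The remainder.} We have
$$DY=\frac1m\sum_{i\in B}\Big(v\cdot\nabla\Big[\sum_{l\ne i}w_lk(\cdot,U_l)+\frac{w_i}2\,d\Big]\Big)(U_i).$$
Let $B_1\subset B$, let $0\le c_i\le1$, and let $f$ not depend on the points of $B_1$. Given all other variables, the sum $m^{-1}\sum_{i\in B_1}c_i(v\cdot\nabla f)(U_i)$ has mean $m^{-1}(\sum c_i)\int f\otimes h$. Its standard deviation is at most $m^{-1/2}n^\eta|\theta|\operatorname{ess\,sup}|\nabla f|$. We apply this to each part of $DY$, on the events of Lemma \ref{good}.
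\begin{itemize}
\item For the core, $f=g$ and $B_1=B$. The mean is exactly $\theta$, and the standard deviation is at most $n^{2\eta}\sqrt{3^p/m}\,|\theta|$.
\item For another block $L$, $f=g^L$. The standard deviation has the same bound. The mean has components $\theta_H\int g_Hg_H^L/\|g_H\|^2$, hence norm at most $n^{2\eta}\sqrt{2m/n}\,|\theta|$.
\item By (\ref{dec}), the pairs inside $B$ give four times an average of terms of the preceding kind, with $L\subset B$ and $B_1=B\setminus L$.
\item For $f=d$ take $c_i=\sqrt n\,w_i$. By Lemma \ref{good}(iii) and $|\nabla d|^2\le9p\,11^p$, this part has mean at most $n^{3\eta}\sqrt{3.53^p/n}\,|\theta|$ and standard deviation at most $n^{2\eta}\sqrt{3^p/m}\,|\theta|$.
\end{itemize}
By (\ref{expo}), each of these error bounds is $O(n^{3\eta-\delta/2}|\theta|)=o(n^{-\delta/3})|\theta|$.

For the exceptional events we use crude bounds. Almost everywhere, $|g^L|$ and $|\nabla g^L|$ are $O(\sqrt{pn\,11^p})$, while $|h|$ and $|v|$ are at most $n^{2\eta}|\theta|\sup|g|$. Hence $\omega$, the coefficient vector of $D$, and each of the terms above are bounded by $n^4|\theta|$.

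We can thus write $\theta-DY=\sum_{B'}\theta_{B'}$, with one term for each block $B'$. The term $\theta_{B'}$ depends only on $\mathcal G$, on $B$, on $B'$ and on the blocks on which $\theta$ depends. For every $A'$,
\begin{equation}\label{gain}
|\theta_{B'}|\lesssim n^4|\theta|,\qquad\sum_{B'}\E|\theta_{B'}|\le n^{-\delta/3}\,\E|\theta|+O(n^{-A'})\|\theta\|_{\pr}.
\end{equation}

{\em Iteration.} Take the Hoeffding decomposition of $\Theta$ given $\mathcal G$, with the $R$ blocks as the independent variables. It has a bounded number of nonzero terms. Each of them depends on at most $r$ blocks and has norm at most $\|\Theta\|_{\pr}$.

Apply (\ref{step}) to each term, and again to each resulting $\omega$ and $\theta_{B'}$, always with a block on which the current tensor does not depend. Stop a branch when $q=0$ or when it has passed through $\ell$ remainders. A branch has at most $r+\ell$ steps and each step involves at most two new blocks, so a fresh block is always available.

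The number of final terms is bounded. Use (\ref{omega}) and (\ref{gain}), with $A'$ large. A final term with $q=0$ is $\lesssim n^{r\delta}\|\Theta\|_{\pr}$, and any other is $\lesssim n^An^{r\delta-\ell\delta/3}\|\Theta\|_{\pr}$. Both are $\lesssim n^\varepsilon\|\Theta\|_{\pr}$.\qed

\begin{lemma}\label{fine}
There is an absolute constant $A_0$ such that $\dtv(Y,Y+x)\lesssim1/n$ for all $x\in\R^N$ with $|x|\le n^{-A_0}$.
\end{lemma}

{\bf Proof.} Below, $A_1,A_2,A_3$ are absolute constants. Let $\mathsf J$ be the Jacobian matrix of $Y$ with respect to all the $U_{i,j}$. Run the preceding construction with $\delta=1/100$ and $3000$ blocks. Start from a coordinate vector $\theta=e_H$, and iterate $1500$ times on the remainders only. Each $DY$ is $\mathsf J$ applied to the coefficient vector of $D$. So on $\Omega_0$ we obtain
$$e_H=\mathsf J\xi_H+r_H,\qquad|\xi_H|\le n^{A_1},\qquad\E|r_H|\lesssim n^{-5}.$$
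With probability $1-O(n^{-4})$ we have $\sum_H|r_H|\le1/2$, and then $\mathsf J$ has a right inverse of norm at most $2\sqrt Nn^{A_1}$. In that case the least eigenvalue $\beta$ of $\mathsf J\mathsf J^{\rm tr}$ is at least $2n^{-A_2}$.

Let $\gamma$ be the least of the numbers $U_{i,j}$, $1-U_{i,j}$ and $|U_{i,j}-U_{l,j}|$ with $i\ne l$. Then $\pr\{\gamma<2n^{-6}\}\lesssim n^{-3}$. With $\chi_0(s)=\min\{(s-1)_+,1\}$, put $\chi=\chi_0(n^{A_2}\beta)\chi_0(n^6\gamma)$, so that $\E(1-\chi)\lesssim n^{-3}$.

On $\{\gamma>0\}$, the map $Y$ is locally polynomial, and its first two derivatives are bounded by a fixed power of $n$. The vector field $\Xi=\chi\,\mathsf J^{\rm tr}(\mathsf J\mathsf J^{\rm tr})^{-1}x$ is therefore Lipschitz, vanishes near the boundary, and satisfies $|\operatorname{div}\Xi|\le n^{A_3}|x|$. For smooth $F$ with $|F|\le1$,
$$\big|\E\chi\,[F(Y+x)-F(Y)]\big|=\Big|\int_0^1\E F(Y+sx)\operatorname{div}\Xi\,ds\Big|\le n^{A_3}|x| .$$
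Take $A_0=A_3+1$.\qed

\subsection*{Proof of Theorem \ref{approx}}

In the disjoint model, $\zeta$ and $\Sigma$ stand for $\zeta^\circ$ and $\Sigma^\circ$. It is enough to prove that
\begin{equation}\label{double}
\dtv\big(Y_n,\ Y_{2n}+\zeta/\sqrt{2n}\big)\lesssim n^{-1/2000}.
\end{equation}
Indeed, apply (\ref{double}) to $n,2n,4n,\dots$, with $p$ fixed and independent Gaussian vectors. This gives
$$\dtv\Big(Y_n,\ Y_{2^jn}+\sqrt{(1-2^{-j})/n}\ \zeta\Big)\lesssim n^{-1/2000}$$
uniformly in $j$. The second vector converges in law to $Y_\infty+\zeta/\sqrt n$, and $\dtv$ is lower semicontinuous under weak convergence.

{\em Smoothing.} The weights of $Y_n$ and of $Y_{2n}$ are admissible. By Lemma \ref{fine}, adding an independent $\mathcal N(0,n^{-2A_0-4}\mathrm{Id})$ vector changes each law in (\ref{double}) by $O(1/n)$. So it suffices to compare the expectations of functions $F$ obtained by convolving an indicator with this Gaussian law. They satisfy $|F|\le1$ and $|\nabla^qF|\le n^A$ for $q\le40$, with $A$ an absolute constant.

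{\em Splitting one point.} Let $w=n^{-1/2}$. We make $n$ successive replacements. In each of them, a point of weight $w$ is replaced by two independent points of weight $w/\sqrt2$, and an independent copy of $w^2\zeta/\sqrt2$ is added. This transforms $Y_n$ into $Y_{2n}+\zeta/\sqrt{2n}$.

Consider one replacement. Condition on the Gaussian vectors already added and absorb them into $F$. Let $Y$ and $g$ be formed from all the points not involved in the replacement; their weights are admissible. We must compare $\E F(Y+a)$ with $\E F(Y+b)$, where $V,V'$ are new uniform points and
\begin{align*}
a&=2w\,g(V)+w^2d(V),\\
b&=\sqrt2\,w\,[g(V)+g(V')]+\tfrac12w^2[d(V)+d(V')]+w^2k(V,V')+\tfrac1{\sqrt2}w^2\zeta .
\end{align*}
Expand $F$ at $Y$ up to order $39$, with the remainder in integral form. We bound each order by Lemma \ref{ibp} with $\varepsilon=0.0004$. Let $\E'$ denote integration with respect to $V,V',\zeta$.

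{\em Orders one and two.} We have $\E'a=\E'b=0$. The vector $k(V,V')$ has identity covariance and is orthogonal to every function of one point. Hence
$$\E'a^{\otimes2}-\E'b^{\otimes2}=(2-\sqrt2)\,w^3\int(g\otimes d+d\otimes g)-w^4\,\mathrm{Id}.$$
The terms in $\Sigma$ cancel, which is the reason for adding $\zeta$. By Lemma \ref{good}, the norm $\|\cdot\|_{\pr}$ of this tensor is $\lesssim(3.53^p/n^3)^{1/2}$.

{\em Orders $3\le r\le39$.} The tensors $\E'a^{\otimes r}$ and $\E'b^{\otimes r}$ have degree $r$. They are linear combinations, with bounded coefficients, of tensors $\E'(x_1\otimes\dots\otimes x_r)$ in which each $x_s$ is one of
$$wg(V),\quad wg(V'),\quad w^2d(V),\quad w^2d(V'),\quad w^2k(V,V'),\quad w^2\zeta .$$
Each of these vectors has norm at most $n^{-1/20}$ w.o.p. This follows from Lemma \ref{good}(i), $|k|^2\le11^p$, $\operatorname{tr}\Sigma\le4^p$ and (\ref{expo}). Each of their moments is bounded by a power of $n$.

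Let $\tilde x_s$ be formed from the same $g$ and an independent copy of $(V,V',\zeta)$. H\"older's inequality gives
$$\|\E'(x_1\otimes\dots\otimes x_r)\|_{\pr}^2=\E\prod_s\langle x_s,\tilde x_s\rangle\le\max_s\E|\langle x_s,\tilde x_s\rangle|^3+O(n^{-3}).$$
For $x_s=wg(V)$ or $wg(V')$, the third moment is $\lesssim3.79^p/n^3$ by Lemma \ref{third}. For the terms in $d$, $k$ and $\zeta$, it is at most a constant times
$$n^{-6}11^p|\Sigma|^2,\qquad n^{-6}11^pN,\qquad n^{-6}|\Sigma|^3,$$
respectively. Each of these is at most $n^{-6}165^p\le3.79^p/n^3$.

{\em The remainder.} For $0\le s\le1$, the vector $Y+sa$ is the statistic obtained by adjoining $V$ with weight $sw$, plus a function $z$ of $V$. Similarly, $Y+sb$ is obtained by adjoining $V$ and $V'$ with weights $sw/\sqrt2$, plus a function $z$ of $(V,V',\zeta)$. The new weights are admissible, and the new points have indices at least $n$. So Lemma \ref{ibp} applies to $\Theta=a^{\otimes40}$ and to $\Theta=b^{\otimes40}$. In both cases $\|\Theta\|_{\pr}\lesssim n^{-2}$.

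Collecting these bounds and using (\ref{expo}),
$$|\E F(Y+a)-\E F(Y+b)|\lesssim n^{0.0004}\,(3.79^p/n^3)^{1/2}\le n^{-1.00055}.$$
The sum over the $n$ replacements gives (\ref{double}).\qed

\end{document}
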